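\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{The number of graphs forced by symmetry in multi-marginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multi-marginal transport problems with equal marginals and a cost invariant under a transitive group $G$ of permutations of the $n$ variables. We show that the number of graphs which the symmetry forces on the solutions is an integer $\kappa(G)$, read off from a polytope attached to $G$. A generic smooth repulsive invariant cost has a marginal for which no solution lies on fewer than $\kappa(G)$ graphs. For an explicit piecewise quadratic cost, the least number of graphs is $\kappa(G)$ for every absolutely continuous marginal. As a result, the existence of a Monge solution can be equivalent to the existence of a finite projective plane. We prove that $\kappa(G)=O(n\log n)$ and that linear growth occurs. For the Coulomb cost on the line with fifteen particles and a generic density, an arbitrarily small change of the coupling constants which keeps all particles equivalent destroys every Monge solution. We also determine exactly which groups permit a unique solution that charges configurations of distinct points.
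\end{abstract}

\section{Introduction}

Let $\mu$ be a Borel probability measure on a smooth $d$-dimensional manifold $X$, and let $n\geq2$. Write $\Pi(\mu)$ for the set of probability measures on $X^n$ whose $n$ marginals all equal $\mu$. Given a cost $c$ on $X^n$, we study the Monge-Kantorovich problem
\[
\inf\Big\{\int_{X^n}c\,d\gamma;\ \gamma\in\Pi(\mu)\Big\}.\qquad\qquad(MK)
\]
A plan \emph{lies on $k$ graphs} if it gives full mass to the union of the graphs of $k$ Borel maps $x_1\mapsto(x_2,\dots,x_n)$. A solution which lies on one graph is a \emph{Monge solution}.

For absolutely continuous $\mu$, the twist on splitting sets condition of Kim and Pass \cite{KP} yields a unique solution, of Monge type. Moameni \cite{Mo} and Moameni and Pass \cite{MP} studied a weaker condition under which every solution lies on $m$ graphs. One motivation in \cite{MP} was the class of costs invariant under all permutations of the variables. For these, when $n\geq3$, a unique Monge solution has to be the diagonal one \cite{P2}. Moameni and Pass proved that a fully symmetric three-marginal problem cannot have a unique solution charging triples of distinct points, on any number of graphs \cite[Proposition 4.5]{MP}.

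Full symmetry does not, however, obstruct the existence of Monge solutions. For the Coulomb cost on the line the symmetric solution needs $(n-1)!$ graphs, but there is always another solution on a single graph \cite{CDD}. Fully symmetric problems with no Monge solution are known for particular marginals: on finite sets \cite{F}, for the repulsive harmonic cost \cite{GKR}, and, according to a recent preprint, for the Coulomb cost in $\R^3$ \cite{O}. Cyclic symmetry has also been studied \cite{GM}. Other groups arise whenever the variables interact along a graph, as in \cite{PV}, but their effect on the solutions does not seem to have been examined.

We therefore ask the following question. Suppose that $c$ is invariant under a transitive group $G\subseteq S_n$, so that all variables play the same role. \emph{How many graphs does this symmetry force on the solutions, and when is it compatible with uniqueness?}

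The first part is answered by an integer $\kappa(G)$ (Definition \ref{kappa}). Under a mild hypothesis, which is open and dense among repulsive invariant costs, there is an absolutely continuous marginal for which the least number of graphs carrying a solution is $\kappa(G)$ (Theorem \ref{local}). Under the differential condition used in \cite{MP}, the lower bound holds on an open set of costs and marginals (Theorem \ref{stable}). The bound cannot be raised, because for one explicit cost the least number is $\kappa(G)$ for all absolutely continuous marginals (Theorem \ref{explicit}).

We have $\kappa(G)=1$ exactly when $G$ contains the rows of a Latin square. This is true of the cyclic and the full symmetric groups, which is why the obstruction does not appear in the works above. It is false for $S_6$ acting on the fifteen edges of $K_6$, and we deduce that the Monge solutions of \cite{CDD} are unstable under changes of the coupling constants. For $S_k$ acting on ordered pairs, it is true if and only if there is a projective plane of order $k$. In general $\kappa(G)$ can be as large as $(n+2)/4$, and it is always $O(n\log n)$ (Theorem \ref{growth}). We do not know whether the logarithm is needed.

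For the second part, a unique solution charging configurations of distinct points is possible if and only if every irreducible representation of $G$ occurs in $\mathbb{C}^n$ (Theorem \ref{unique}). The result of Moameni and Pass corresponds to the absence of the sign representation of $S_3$ from $\mathbb{C}^3$.

The algebraic objects involved are not new. The linear system behind $\kappa(G)$ is used to study sharply transitive sets in \cite{MN}, and the linear independence of the permutation matrices of a group is characterized in \cite{GP}.

Section 2 defines $\kappa(G)$ and relates it to transport plans. Section 3 proves the lower bounds, applies them to the Coulomb cost and shows that they are attained. Section 4 treats uniqueness and the growth of $\kappa(G)$.

\section{Definitions and preliminary results}

Throughout, $G$ is a transitive group of permutations of $[n]=\{1,\dots,n\}$, and $X$ may have a boundary. For any map $\sigma:[n]\to[n]$ we put $x\circ\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$. We write $R_g(x)=x\circ g$, $p_j(x)=x_j$ and $EG=\bigcup_{g\in G}R_g(E)$. A \emph{box} is a product of $n$ subsets of $X$, called its sides.

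The cost $c:X^n\to\R\cup\{+\infty\}$ is always lower semicontinuous, bounded below and $G$-invariant, meaning $c\circ R_g=c$ for $g\in G$. We only consider problems of finite value. If $\gamma$ is a solution, then so is its average $\gamma^G=|G|^{-1}\sum_g(R_g)_\#\gamma$.

We use three standard facts (see \cite{Ke,KP,MP}). A restriction of an optimal plan is optimal for its own marginals. For a Lipschitz cost on a compact box there are Lipschitz potentials with $\sum_iu_i(x_i)\leq c(x)$ and with equality on the support of every optimal plan. The equality set is \emph{$c$-monotone}: exchanging some coordinates between two of its points does not lower their total cost.

Let $P_g$ be the matrix whose $(i,j)$ entry is $1$ if $g(i)=j$ and $0$ otherwise. Let $J$ be the matrix of ones. The cosets $G_j=\{g\in G;\ g(1)=j\}$ each have $|G|/n$ elements.

\begin{definition}\label{kappa}
Set
\[
\Q(G)=\Big\{\lambda\in[0,\infty)^G;\ \sum_{g\in G}\lambda_gP_g=\frac1nJ\Big\},\qquad
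\kappa(G)=\min_{\lambda\in\Q(G)}\ \max_{j\in[n]}\ \#\{g\in G_j;\ \lambda_g>0\}.
\]
\end{definition}

The elements of $\Q(G)$ are probability vectors, and by transitivity the uniform vector is one of them. Hence $1\leq\kappa(G)\leq|G|/n$. A set $L\subseteq G$ is \emph{sharply transitive} if for all $i,j$ exactly one $g\in L$ has $g(i)=j$; that is, its elements are the rows of a Latin square.

\begin{proposition}\label{latin}
We have $\kappa(G)=1$ if and only if $G$ contains a sharply transitive set.
\end{proposition}

\pf The uniform vector on a sharply transitive set belongs to $\Q(G)$ and has one nonzero entry in each $G_j$. Conversely, if $\lambda\in\Q(G)$ has one nonzero entry in each $G_j$, these entries equal $1/n$. The corresponding matrices then add up to $J$. \eop

\begin{example}\label{parity}\rm
Let $k\geq4$ be even, and let $G=S_k$ act on the $n=\binom k2$ edges of $K_k$. Then $\kappa(G)\geq2$, by a parity argument of the kind used in \cite{MN}. Let $A$ be a triangle and $S$ the set of edges at one vertex. A sharply transitive set $L$ would give $\sum_{g\in L}|g(A)\cap S|=|A||S|=3(k-1)$, which is odd. But each term of the sum is $0$ or $2$.
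\end{example}

The next definition describes problems in which each point of $X$ takes part in only one configuration, up to the action of $G$.

\begin{definition}
A Borel set $\Omega\subseteq X^n$ is a \emph{matching} if the map $(x,j)\mapsto x_j$ is injective on $\Omega\times[n]$. The problem $(MK)$ is \emph{matched} if there is a matching $\Omega$ such that every solution is concentrated on $\Omega G$.
\end{definition}

Let $\Omega$ be a matching. The sets $R_g(\Omega)$ are pairwise disjoint, and so are the sets $p_j(\Omega)$. Since $p_j$ is injective on $\Omega$, it maps Borel subsets of $\Omega$ to Borel sets. Given $\gamma\in\Pi(\mu)$, define measures on $\Omega$ by
\[
\nu_g(E)=\gamma(R_g(E)),\qquad \nu=\sum_g\nu_g,\qquad \nu_{ij}=\sum_{g(i)=j}\nu_g,\qquad m_j(E)=\mu(p_j(E)),
\]
and let $\lambda_g=d\nu_g/d\nu$. For $x\in\Omega$, the $i$-th coordinate of $x\circ g$ lies in $p_j(E)$ exactly when $g(i)=j$ and $x\in E$. Therefore
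\begin{equation}\label{basic}
\sum_i\nu_{ij}=\sum_j\nu_{ij}=\nu,\qquad \nu_{ij}\leq m_j,\qquad\text{and }\ \nu_{ij}=m_j\ \text{ if }\gamma(\Omega G)=1.
\end{equation}
Moreover,
\begin{equation}\label{sparse}
\gamma\text{ lies on $k$ graphs}\quad\Longrightarrow\quad \max_j\#\{g\in G_j;\ \lambda_g(x)>0\}\leq k\quad\text{for $\nu$-a.e. }x.
\end{equation}
Indeed, for $\nu$-almost every $x$, each point $x\circ g$ with $\lambda_g(x)>0$ belongs to one of the graphs. The points $x\circ g$ with $g\in G_j$ are distinct and have the same first coordinate.

\begin{proposition}\label{structure}
Suppose that $(MK)$ is matched. Then there is a probability measure $\nu$ on $\Omega$ such that the solutions are exactly the measures
\[
\gamma_\lambda=\sum_{g\in G}(R_g)_\#(\lambda_g\nu),\qquad \lambda:\Omega\to\Q(G)\ \text{Borel}.
\]
The least number of graphs on which a solution lies is $\kappa(G)$.
\end{proposition}

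\pf Let $\gamma$ be a solution. By \eqref{basic}, $\nu=nm_j$ for every $j$. Thus $\nu$ does not depend on $\gamma$, and $\nu_{ij}=\nu/n$. The last identity says that $\lambda(x)\in\Q(G)$ almost everywhere, so $\gamma$ has the stated form. Conversely, every $\gamma_\lambda$ has all its marginals equal to $\frac1n\sum_j(p_j)_\#\nu$ and has cost $\int c\,d\nu$. Neither depends on $\lambda$, so every $\gamma_\lambda$ is a solution.

By \eqref{sparse}, no solution lies on fewer than $\kappa(G)$ graphs. Now take a constant $\lambda$ attaining the minimum in Definition \ref{kappa}. Each $R_g(\Omega)$ is a Borel graph over $p_{g(1)}(\Omega)$. Hence $\gamma_\lambda$ uses at most $\kappa(G)$ graphs over each of the disjoint sets $p_j(\Omega)$. \eop

The lower bound survives when a matching accounts for most, rather than all, of the mass at its points.

\begin{lemma}\label{gap}
There is a constant $\theta=\theta(G)\in(0,1)$ with the following property. If $\gamma\in\Pi(\mu)$ lies on fewer than $\kappa(G)$ graphs, then for every matching $\Omega$
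\[
\gamma(\Omega G)\leq\theta\,\mu\Big(\bigcup_jp_j(\Omega)\Big).
\]
\end{lemma}

\pf We may assume $\kappa(G)\geq2$. The probability vectors on $G$ with fewer than $\kappa(G)$ nonzero entries in each $G_j$ form a compact set disjoint from $\Q(G)$. On this set, therefore,
\[
\sum_{i,j}\Big|\sum_{g(i)=j}\lambda_g-\frac1n\Big|\geq\eta
\]
for some $\eta>0$. Put $M=\sum_jm_j(\Omega)=\mu(\bigcup_jp_j(\Omega))$. By \eqref{basic}, both $\nu_{ij}$ and $\nu/n$ are dominated by $m_j$. Using \eqref{sparse}, we obtain
\[
\eta\,\nu(\Omega)\leq\sum_{i,j}\Big|\nu_{ij}-\frac\nu n\Big|(\Omega)
\leq\sum_{i,j}\Big(2m_j-\nu_{ij}-\frac\nu n\Big)(\Omega)=2n\big(M-\nu(\Omega)\big).
\]
Since $\nu(\Omega)=\gamma(\Omega G)$, we can take $\theta=2n/(2n+\eta)$. \eop

\section{Graphs forced by symmetry}

A lower bound in terms of $G$ needs some hypothesis, since the cost might have more symmetry than $G$ or might always favour the diagonal. The following condition excludes both possibilities, and involves only finitely many values of $c$.

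\begin{definition}
A configuration $a=(a_1,\dots,a_n)$ of distinct interior points of $X$ is \emph{$G$-exposed} if there are real numbers $t_1,\dots,t_n$ such that
\[
\sum_it_{\sigma(i)}\leq c(a\circ\sigma)\qquad\text{for every map }\sigma:[n]\to[n],
\]
with equality if and only if $\sigma\in G$.
\end{definition}

\begin{theorem}\label{local}
Let $a$ be $G$-exposed. Assume that $c$ is $C^2$ near $a$ and that $D^2_{x_jx_1}c(a)$ is invertible for $j=2,\dots,n$. Then there is a compactly supported, absolutely continuous $\mu$ for which $(MK)$ is matched. In particular, the least number of graphs on which a solution lies is $\kappa(G)$. If $c$ is smooth near $a$, the density of $\mu$ can be taken smooth.
\end{theorem}

\pf Use coordinates centred at each $a_j$, and write $z=(x_2,\dots,x_n)$. For $j\geq2$ set
\[
v_j(x_j)=t_j+D_{x_j}c(a)\cdot x_j-\frac\Lambda2|x_j|^2 .
\]
Fix a small product $W$ of closed balls around $z=0$. For large $\Lambda$ and all $x_1$ near $0$, the function $z\mapsto c(x_1,z)-\sum_{j\geq2}v_j(x_j)$ is uniformly convex on $W$. When $x_1=0$ it is critical at $z=0$. By the implicit function theorem, for $x_1$ near $0$ its unique minimizer is a $C^1$ function $T(x_1)=(T_2(x_1),\dots,T_n(x_1))$, with
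\[
DT(0)=-\big(\Lambda I+D^2_{zz}c(a)\big)^{-1}D^2_{zx_1}c(a).
\]
As $\Lambda\to\infty$ we have $\Lambda DT_j(0)\to-D^2_{x_jx_1}c(a)$. We may thus fix $\Lambda$ so that every $T_j$ is a diffeomorphism near $0$. Let $v_1(x_1)$ be the minimum value. It is continuous, and $v_1(0)=t_1$.

For a map $\sigma\notin G$, the function $c(x)-\sum_iv_{\sigma(i)}(x_i)$ is lower semicontinuous and positive at $a\circ\sigma$. Choose disjoint neighbourhoods $U_j$ of $a_j$ so small that this function is positive on $U_{\sigma(1)}\times\dots\times U_{\sigma(n)}$ for all such $\sigma$, and that each $T_j$ is injective on $U_1$. Then
\[
\Omega=\{(x_1,T(x_1));\ x_1\in U_1\}\cap(U_1\times\dots\times U_n)
\]
is a matching. Define $u=v_j$ on $U_j$. On $(\bigcup_jU_j)^n$ we have $\sum_iu(x_i)\leq c(x)$, with equality exactly on $\Omega G$.

Take a smooth probability density supported close to $a_1$, and let $\nu$ be its image in $\Omega$ under $x_1\mapsto(x_1,T(x_1))$. Put $\mu=\frac1n\sum_j(p_j)_\#\nu$. This measure is absolutely continuous, with a smooth density if $c$ is smooth near $a$. The plan $\nu^G$ belongs to $\Pi(\mu)$ and is concentrated on the equality set. So the optimal value is $n\int u\,d\mu$, and every solution is concentrated on $\Omega G$. Proposition \ref{structure} gives the number of graphs. \eop

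\begin{remark}\label{repulsive}\rm
Call $c$ \emph{repulsive} if it is $+\infty$ when two coordinates coincide, and finite and $C^2$ elsewhere. For such a cost, $a$ is $G$-exposed as soon as $c(a)<c(a\circ\sigma)$ for all $\sigma\in S_n\setminus G$; take $t_j=c(a)/n$.

The hypotheses of Theorem \ref{local} are then open and dense for $C^2$ convergence on compact sets of configurations of distinct points. Openness is clear. For density, label any $n$ distinct interior points so that $c$ is least among all labellings, and call the result $a$. Near $a$, add a cutoff of $\delta(-1+\sum_{j\geq2}x_1\cdot x_j)$, in the coordinates used above, and extend this perturbation by $G$-invariance. Both hypotheses hold for all small $\delta>0$.
\end{remark}

\subsection{A differential condition for stability}

Let $H$ be the $nd\times nd$ matrix with blocks $D^2_{x_ix_j}c(a)$ for $i\neq j$ and zero blocks on the diagonal. The \emph{signature condition} of \cite{P1,MP} asks that $H$ have $nd-d$ positive and $d$ negative eigenvalues. Under this condition the marginal does not have to be specially constructed.

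\begin{theorem}\label{stable}
Let $X$ be compact and $c$ finite and continuous. Assume that $a$ is $G$-exposed, that $c$ is $C^2$ near $a$, and that the signature condition holds at $a$. Let $\mu$ be any absolutely continuous measure sufficiently close to $\mu_a=\frac1n\sum_j\delta_{a_j}$ in the weak topology. Then no solution of $(MK)$ lies on fewer than $\kappa(G)$ graphs. The same holds for every continuous $G$-invariant cost close enough to $c$, uniformly on $X^n$ and in $C^2$ on a fixed neighbourhood of $a$.
\end{theorem}

\pf We first need a uniform version of \cite[Proposition 3.2]{MP}, and we follow the argument given there. We claim that for a small enough open box $B$ around $a$, and all $c'$ close enough to $c$,
\begin{equation}\label{twist}
\{x,y\}\subset B\ \text{is $c'$-monotone},\quad x_j=y_j,\quad D_{x_j}c'(x)=D_{x_j}c'(y)\quad\Longrightarrow\quad x=y .
\end{equation}
If not, then for some $j$ there are costs $c_k\to c$ and counterexamples $x^k\neq y^k$ tending to $a$. Let $v$ be a limit point of $(y^k-x^k)/|y^k-x^k|$. The two equalities give $v_j=0$ and $(Hv)_j=0$. Monotonicity under exchange of the $i$-th coordinate gives $v_i\cdot(Hv)_i\leq0$, and so $v\cdot Hv\leq0$. Hence $H$ is nonpositive on the space spanned by $v$ and the $j$-th factor. This space has dimension $d+1$, contrary to the signature condition. The claim follows. We take the sides of $B$ to be coordinate balls with disjoint closures.

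Now suppose that the theorem fails for $c_k\to c$ and absolutely continuous $\mu_k\to\mu_a$, with solutions $\gamma_k$ on fewer than $\kappa(G)$ graphs. By the usual stability of optimal plans on compact spaces, a subsequence of $\gamma_k$ converges to a solution for $c$ and $\mu_a$. Since $a$ is $G$-exposed, this limit is concentrated on the orbit of $a$. As $BG$ is open, $\gamma_k(BG)\to1$.

The restriction of $\gamma_k^G$ to $B$ is optimal for its marginals, which are absolutely continuous. Take Lipschitz potentials $u_1,\dots,u_n$ for it on $\overline B$. Let $\Omega_k$ be the set of $x\in B$ such that $\sum_ju_j(x_j)=c_k(x)$ and each $u_j$ is differentiable at $x_j$. By Rademacher's theorem, $\Omega_k$ carries the restriction. On $\Omega_k$ we have $D_{x_j}c_k(x)=Du_j(x_j)$, so $\Omega_k$ is a matching by \eqref{twist}. Since $\gamma_k$ and $\gamma_k^G$ agree on invariant sets, $\gamma_k(\Omega_kG)=\gamma_k(BG)\to1$. This contradicts Lemma \ref{gap}. \eop

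\subsection{Application: Coulomb costs with unequal couplings}

Let $b$ be a symmetric $n\times n$ matrix with nonnegative entries and zero diagonal. Assume that
\[
G=\{g\in S_n;\ b_{g(i)g(j)}=b_{ij}\ \text{for all }i,j\}
\]
is transitive. For $x\in(\R^d)^n$ and $\varepsilon\geq0$ set
\[
c_\varepsilon(x)=\sum_{i<j}\frac{1+\varepsilon b_{ij}}{|x_i-x_j|}=c_0(x)+\varepsilon w(x),\qquad
w(x)=\sum_{i<j,\ b_{ij}>0}\frac{b_{ij}}{|x_i-x_j|}.
\]
Let $Z$ be the set of real $n$-tuples $x_1<\dots<x_n$ such that $w(x\circ\sigma)=w(x\circ\tau)$ for some $\sigma,\tau\in S_n$ with $\sigma G\neq\tau G$. For such $\sigma$ and $\tau$, the difference of the two sides is a nontrivial combination of the linearly independent rational functions $1/(x_j-x_i)$, $i<j$. So $Z$ lies in a finite union of algebraic hypersurfaces.

Suppose that $d=1$ and that $\mu$ is absolutely continuous, with an interval as its support and with distribution function $F$. Define a continuous curve $\xi$ by
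\[
\xi_j(t)=F^{-1}\Big(\frac{j-1+t}n\Big),\qquad 0<t<1 .
\]
The distances between the $\xi_j(t)$ are bounded below because $F$ is uniformly continuous, so the optimal values are finite. Colombo, De Pascale and Di Marino \cite{CDD} proved that the problem with cost $c_0$ has a Monge solution, and that its only $S_n$-invariant solution is the symmetrization of $\xi_\#dt$.

\begin{theorem}\label{coulomb}
The following assertions hold.
\begin{enumerate}
\item For every $d\geq1$ and $\varepsilon>0$ there is a smooth, compactly supported density on $\R^d$ for which the problem with cost $c_\varepsilon$ is matched.
\item Let $d=1$, let $\mu$ be as above, and assume that the curve $\xi$ is not contained in $Z$. Then for all sufficiently small $\varepsilon>0$, no solution for $c_\varepsilon$ and $\mu$ lies on fewer than $\kappa(G)$ graphs.
\end{enumerate}
\end{theorem}

The assumption in the second assertion holds whenever the vector of quantiles $\xi(1/2)$ avoids $Z$. This is an open and dense condition on the measures considered.\medskip

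\pf 1. Take an increasing $n$-tuple outside $Z$, place it on a line in $\R^d$, and label it so that $w$ is least. Since $c_0$ is fully symmetric, this configuration is $G$-exposed for $c_\varepsilon$ by Remark \ref{repulsive}. At distance $r$, the matrix $D^2_{xy}|x-y|^{-1}$ has the eigenvalue $-2r^{-3}$ once and the eigenvalue $r^{-3}$ with multiplicity $d-1$. It is invertible, so Theorem \ref{local} applies.

2. Choose $t_0$ with $\xi(t_0)\notin Z$. There are $\sigma_0\in S_n$ and an open interval $I\ni t_0$, with closure in $(0,1)$, such that for $t\in I$ the minimizers of $\sigma\mapsto w(\xi(t)\circ\sigma)$ form exactly the coset $\sigma_0G$. Put $U_j=\xi_{\sigma_0(j)}(I)$ and $B=U_1\times\dots\times U_n$. The $U_j$ are bounded open intervals with disjoint closures, and $\mu(\bigcup_jU_j)=|I|$.

Suppose that along a sequence $\varepsilon\downarrow0$ there are solutions $\gamma_\varepsilon$ on fewer than $\kappa(G)$ graphs. We may assume that they converge weakly to some $\gamma\in\Pi(\mu)$. For each $t\in(0,1)$ choose, measurably, a permutation $\sigma_t$ minimizing $w(\xi(t)\circ\sigma)$. Let $\gamma_*$ be the $G$-average of the image of $dt$ under $t\mapsto\xi(t)\circ\sigma_t$. By transitivity $\gamma_*\in\Pi(\mu)$, and it is optimal for $c_0$. Comparing $\gamma_\varepsilon$ with $\gamma_*$ gives
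\[
\int c_0\,d\gamma_\varepsilon\leq\int c_0\,d\gamma_*+\varepsilon\int w\,d\gamma_*,\qquad
\int w\,d\gamma_\varepsilon\leq\int w\,d\gamma_*=\int_0^1\min_\sigma w(\xi(t)\circ\sigma)\,dt .
\]
Both $c_0$ and $w$ are nonnegative and lower semicontinuous. The first inequality thus shows that $\gamma$ is optimal for $c_0$. By \cite{CDD}, the increasing rearrangement of $x$ has law $\xi_\#dt$ under $\gamma$. The second inequality then shows that $\gamma$-almost every configuration is labelled so as to minimize $w$. Therefore
\begin{equation}\label{mass}
\liminf\gamma_\varepsilon(BG)\geq\gamma(BG)\geq|I| .
\end{equation}

The set $S=B\cap\operatorname{supp}\gamma_\varepsilon^G$ is $c_\varepsilon$-monotone, and $\partial_{x_i}\partial_{x_j}c_\varepsilon<0$ on $B$ for $i\neq j$. If two points of $S$ were not comparable coordinatewise, replacing them by their coordinatewise minimum and maximum would strictly lower the cost. So $S$ is totally ordered. Values of $x_j$ taken at more than one point of $S$ correspond to disjoint nondegenerate intervals of values of $\sum_ix_i$. There are thus only countably many such values. Removing the points where they are taken, for every $j$, removes no mass and leaves a matching $\Omega\subseteq B$. By Lemma \ref{gap},
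\[
\gamma_\varepsilon(BG)=\gamma_\varepsilon(\Omega G)\leq\theta|I|,
\]
which contradicts \eqref{mass}. \eop

\begin{corollary}
Label fifteen particles on the line by the edges of $K_6$. Let $b_{ij}=1$ if the distinct edges $i$ and $j$ meet, and $b_{ij}=0$ otherwise. For every $\mu$ as in the second assertion of Theorem \ref{coulomb}, the problem with cost $c_\varepsilon$ has a Monge solution for $\varepsilon=0$ and has none for sufficiently small $\varepsilon>0$.
\end{corollary}

\pf The six vertex stars are the only sets of five pairwise meeting edges. Every element of $G$ permutes them, so $G=S_6$. Now apply \cite{CDD}, Theorem \ref{coulomb} and Example \ref{parity}. \eop

\subsection{A cost attaining the bound for every marginal}

Let $X$ be the closed unit ball of $\R^d$ and let $e$ be a unit vector. We add a linear term to the cost of Gangbo and \'Swi\c{e}ch \cite{GS} and minimize over the group:
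\begin{equation}\label{model}
q(x)=-\sum_{i<j}x_i\cdot x_j+2n\sum_jj\,e\cdot x_j,\qquad c_G(x)=\min_{g\in G}q(x\circ g).
\end{equation}

\begin{theorem}\label{explicit}
The cost $c_G$ satisfies the hypotheses of Theorems \ref{local} and \ref{stable}. For this cost and every absolutely continuous $\mu$ on $X$, the problem $(MK)$ is matched. Hence the least number of graphs on which a solution lies is always $\kappa(G)$.
\end{theorem}

\pf Take $a_j=-hje$ with $h>0$ small, and $t_j=t-nhj^2$, where $t$ is chosen so that $\sum_jt_j=q(a)$. For every map $\sigma:[n]\to[n]$,
\[
q(a\circ\sigma)-\sum_it_{\sigma(i)}=nh\sum_i(i-\sigma(i))^2+O(h^2).
\]
The left side vanishes for the identity and, if $h$ is small, is positive for all other $\sigma$. So $a$ is $G$-exposed and $c_G=q$ near $a$. The off-diagonal blocks of $H$ are $-I$. Its eigenvalues are $1$, with multiplicity $nd-d$, and $1-n$, with multiplicity $d$. This proves the first assertion.

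Now let $u_1,\dots,u_n$ be Lipschitz optimal potentials for $c_G$ and $\mu$, and put $u=\frac1n\sum_iu_i$. Averaging the inequalities $\sum_iu_i(x_{g(i)})\leq c_G(x)$ over $g\in G$ gives
\[
\sum_ju(x_j)\leq c_G(x)\leq q(x).
\]
The dual value is unchanged, so $(u,\dots,u)$ is also optimal. Let $A$ be the set of interior points of $X$ where $u$ is differentiable, and let
\[
\Omega=\Big\{x\in A^n;\ \sum_ju(x_j)=q(x)\Big\}.
\]
Since $\mu(A)=1$, every solution is concentrated on $\Omega G$. For $x\in\Omega$ we have
\[
Du(x_j)=2nj\,e-\sum_{l\neq j}x_l ,
\]
and the last sum has norm at most $n-1$. Suppose that $x,y\in\Omega$ and $x_j=y_k$. The formula forces first $j=k$, and then $\sum_lx_l=\sum_ly_l$. As $\Omega$ is $q$-monotone, for every $i$ we get
\[
0\leq(x_i-y_i)\cdot\sum_{l\neq i}(x_l-y_l)=-|x_i-y_i|^2 .
\]
Thus $x=y$, and $\Omega$ is a matching. \eop

By Proposition \ref{latin}, the cost $c_G$ has a Monge solution for every absolutely continuous marginal if $G$ contains a sharply transitive set, and for none otherwise. Example \ref{parity} gives the second alternative already for $n=6$.

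\begin{corollary}
Let $k\geq3$, and let $G=S_k$ act on the $n=k(k-1)$ ordered pairs of distinct elements of $[k]$. Let $\mu$ be any absolutely continuous measure on $X$. The problem with cost $c_G$ has a Monge solution if and only if there is a projective plane of order $k$.
\end{corollary}

\pf A sharply transitive set for this action is a sharply $2$-transitive set of permutations of $[k]$. It is classical that such a set exists if and only if there is a projective plane of order $k$ (see \cite{D,MN}). \eop

Thus Monge solutions exist when $k$ is a prime power, and do not exist for $k=6$ \cite{BR} or $k=10$ \cite{LTS}.

\section{Uniqueness and the size of $\kappa(G)$}

We now identify the groups which are compatible with uniqueness. The first implication in the proof extends the argument of \cite[Proposition 4.5]{MP}, which rests on the relation $\sum_{g\in S_3}\operatorname{sgn}(g)P_g=0$.

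\begin{theorem}\label{unique}
The following are equivalent.
\begin{enumerate}
\item[(i)] Some problem $(MK)$ with a $G$-invariant cost has a unique solution, and this solution charges the set of configurations of $n$ distinct points.
\item[(ii)] The matrices $P_g$, $g\in G$, are linearly independent.
\item[(iii)] Every irreducible complex representation of $G$ occurs in the permutation representation $\mathbb{C}^n$.
\item[(iv)] Every matched problem has a unique solution.
\end{enumerate}
If they hold, then $\kappa(G)=|G|/n<n$, and the cost \eqref{model} has a unique solution for every absolutely continuous marginal.
\end{theorem}

\pf Assume (i). The solution $\gamma$ is $G$-invariant, because it is unique. Countably many boxes with pairwise disjoint sides cover the configurations of distinct points, so $\gamma(B)>0$ for one such box $B$. Suppose that $\sum_gs_gP_g=0$ with $0<\max_g|s_g|\leq1$, and put
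\[
\tau=\sum_gs_g(R_g)_\#(\gamma|_B)=\sum_gs_g\,\gamma|_{R_g(B)} .
\]
The boxes $R_g(B)$ are disjoint, so $\tau\neq0$ and $\gamma+\tau\geq0$. The $i$-th marginal of $\tau$ is
\[
\sum_j\Big(\sum_{g(i)=j}s_g\Big)(p_j)_\#(\gamma|_B)=0 .
\]
Also $\sum_gs_g=0$, so $\int c\,d\tau=0$. Then $\gamma+\tau$ is a second solution. This contradiction proves (ii).

Under (ii), $\Q(G)$ contains only the uniform vector, and Proposition \ref{structure} gives (iv). Theorem \ref{explicit} shows that (iv) implies (i), as well as the statement about \eqref{model}.

The entries of each $P_g$ add up to $n$, so (ii) says that these matrices are the vertices of a simplex. This is equivalent to (iii) by a result of Guralnick and Perkinson \cite[Corollary 3.3]{GP}. Finally, when $\Q(G)$ is a point we have $\kappa(G)=|G|/n$. The $P_g$ lie in the proper subspace of matrices with equal row sums, so (ii) gives $|G|<n^2$. \eop

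If $G$ has a proper transitive subgroup, the uniform vector on that subgroup is a second point of $\Q(G)$. The conditions therefore fail for the symmetric and dihedral groups when $n\geq3$. By Frobenius reciprocity, (iii) means that the stabilizer $G_1$ fixes a nonzero vector in every irreducible representation. This is clear when $G_1$ is trivial, as for cyclic symmetry. It can also happen when $G_1$ is not trivial. In that case the solution of a matched problem is unique and is not of Monge type.

\begin{example}\rm\textbf{(Coulomb costs with a unique solution on many graphs.)}
Let the rotation group $A_5$ of the icosidodecahedron act on its $30$ vertices. A stabilizer is generated by an involution. This involution fixes a nonzero vector in every irreducible representation, since otherwise it would act as $-I$, which is impossible in a nonabelian simple group. So (iii) holds and $\kappa=2$.

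Let $b$ take distinct positive values on the distinct orbits of unordered pairs of vertices. A permutation preserving $b$ preserves distances, and so belongs to the full symmetry group $A_5\times\{\pm I\}$. Consider two vertices at an angle of $72^\circ$. Neither the plane they span nor their perpendicular bisector is a mirror of the solid. Hence no orientation reversing symmetry preserves this pair, and $-I$ moves it to a different $A_5$-orbit. The group of $b$ is thus exactly $A_5$.

Now label $30^r$ particles by $r$-tuples of vertices, and let the coupling of two particles encode injectively the $r$ corresponding entries of $b$. A permutation preserving these couplings preserves equality of each coordinate of the labels. It therefore acts coordinatewise, and the group is $A_5^r$. Its irreducible representations are tensor products, so (iii) holds and $\kappa=2^r$. By Theorem \ref{coulomb}, in every dimension there is a smooth density for which this Coulomb problem has a unique solution, needing exactly $2^r$ graphs.
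\end{example}

\begin{example}\label{affine}\rm\textbf{(Linearly many graphs.)}
Let $\mathbb{F}$ be the field with $2^r$ elements, $r\geq2$. Let $G$ be the group of maps $x\mapsto\alpha x+\beta$ with $\alpha\neq0$. It acts faithfully and transitively on the $n=2(2^r-1)$ affine hyperplanes of $\mathbb{F}$, viewed as a vector space over $\mathbb{F}_2$. The stabilizer of a linear hyperplane $W$ has order $2^{r-1}$, so it consists of the translations by $W$.

The group has $2^r-1$ one-dimensional representations, all trivial on translations. It has one further irreducible representation, whose restriction to the translations is the sum of their nontrivial characters. One of these characters is trivial on $W$. So (iii) holds, and $\kappa(G)=2^{r-1}=(n+2)/4$.
\end{example}

Up to a logarithm, no group forces more graphs than this.

\begin{theorem}\label{growth}
Every transitive group $G\subseteq S_n$ satisfies $\kappa(G)\leq2\lceil110\,n\log n\rceil$. For infinitely many $n$ there is one with $\kappa(G)=(n+2)/4$.
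\end{theorem}

\subsection{Evenly spread points of $\Q(G)$}

Carath\'eodory's theorem gives a point of $\Q(G)$ with at most $n^2$ nonzero entries, but does not control how they are shared among the cosets $G_j$. We use random sampling instead. Alon and Lovett \cite{AL} showed that a random subset of $G$ of size polynomial in $n$ supports a point of $\Q(G)$. To reach size $O(n^2\log n)$, we take two independent samples and let each cancel the error of the other, in the spirit of sample splitting in statistics.

We need two inequalities. First, let $Y_s$ be independent positive semidefinite $D\times D$ matrices with $\|Y_s\|\leq R$ and $\sum_s\mathbb{E}Y_s=I$. The matrix Chernoff bound \cite{T} states that $\sum_sY_s$ has an eigenvalue below $1/2$ with probability at most $De^{-1/(8R)}$. Second, let $y_s$ be independent centred real variables with $|y_s|\leq R$ and total variance at most $V$. Bernstein's inequality states that
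\[
\mathbb{P}\Big(\sum_sy_s\geq t\Big)\leq\exp\Big(-\frac{t^2}{2V+2Rt/3}\Big).
\]

\noindent\textbf{Proof of Theorem \ref{growth}.} The second statement is Example \ref{affine}. For the first, consider the space of functions on $G$ spanned by the entries of $g\mapsto P_g$. It has dimension $D\leq n^2$. Let the components of $\phi:G\to\R^D$ be an orthonormal basis of it, for the uniform probability on $G$. The space is invariant under left translations, so $|\phi(g)|^2$ is constant, and hence equal to $D$. Let $m$ be the mean of $\phi$. A nonnegative vector $\lambda$ belongs to $\Q(G)$ if and only if $\sum_g\lambda_g\phi(g)=m$.

Put $k=\lceil110\,n\log n\rceil$ and $N=nk$. Form a list $A$ of $N$ independent elements by drawing $k$ times uniformly from each coset $G_j$. Set
\[
M=\frac1N\sum_{g\in A}\phi(g)\phi(g)^T,\qquad r=\frac1N\sum_{g\in A}\phi(g)-m .
\]
Then $\mathbb{E}M=I$ and $\mathbb{E}r=0$. Let $A',M',r'$ be an independent copy. By the matrix Chernoff bound with $R=D/N$, we have $M\geq I/2$ except with probability $De^{-N/(8D)}$.

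Condition on a list $A$ with $M\geq I/2$, and fix $g\in A$. The function $f(h)=\phi(g)^TM^{-1}\phi(h)$ satisfies $|f|\leq2D$, and the mean of $f^2$ over $G$ is $|M^{-1}\phi(g)|^2\leq4D$. The quantity $N\phi(g)^TM^{-1}r'$ is the sum of the $N$ independent centred variables $f(h)-\mathbb{E}f(h)$, $h\in A'$. They are bounded by $4D$. Since all cosets are sampled equally often, their total variance is at most $4DN$. Bernstein's inequality with $t=N$ gives
\[
\mathbb{P}\big(\phi(g)^TM^{-1}r'\geq1\ \big|\ A\big)\leq e^{-3N/(32D)} .
\]
The same estimates hold with the two lists exchanged. As $N/D\geq110\log n$, the probability that any of these bad events occurs is at most
\[
2(D+N)e^{-N/(11D)}\leq2\,(n^2+110\,n^2\log n+n)\,n^{-10}<1\qquad(n\geq2).
\]
We can therefore choose $A$ and $A'$ so that
\[
\lambda=\frac1{2N}\sum_{g\in A}\big(1-\phi(g)^TM^{-1}r'\big)\delta_g+\frac1{2N}\sum_{g\in A'}\big(1-\phi(g)^T(M')^{-1}r\big)\delta_g
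\]
is well defined and nonnegative. By the definitions of $M$ and $M'$,
\[
\sum_g\lambda_g\phi(g)=\tfrac12(m+r-r')+\tfrac12(m+r'-r)=m .
\]
Thus $\lambda\in\Q(G)$, and $\lambda$ has at most $2k$ nonzero entries in each $G_j$. \eop

\end{document}
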